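\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BM}{\mathbb{B}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title[Berry--Esseen bounds for block estimators]{Berry--Esseen bounds for block estimators in multiple isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the law of the max-min block estimator $\hat f_n$ of a monotone function $f_0$ on $[0,1]^d$ approaches the limit found by Han and Zhang. Under a random design with sub-exponential errors, at a smooth point $x_0$ where all first partial derivatives are positive, we show that
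\begin{align*}
\sup_{t\in\R}\big|\Prob\big(n^{\frac1{d+2}}(\hat f_n(x_0)-f_0(x_0))\le t\big)-\Prob(\mathbb{C}\le t)\big|\le C\,n^{-\frac1{d+2}}(\log n)^{c}
\end{align*}
in every dimension $d$, where $\mathbb C$ is the limit variable. We prove corresponding bounds for all local smoothness levels and intrinsic dimensions, and show that under random design their powers of $n$ cannot be improved. For lattice designs we obtain explicit polynomial rates, including on the phase transition boundaries excluded from the existing limit theory.

These results rest on a Gaussian approximation that needs no smoothness. It holds uniformly over bounded monotone functions, and its error is the local estimation rate up to logarithmic factors. It also yields the limit law under random design on a flat region of arbitrary shape. The main tool is an anti-concentration inequality for the max-min of a white noise with drift.
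\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

Pointwise inference for a monotone function relies on non-normal limit laws, so it is natural to ask how accurate these laws are at a given sample size.

In one dimension the answer is largely known. The Chernoff-type limits of isotonic regression go back to \cite{Bru70,Wri81}. They were extended in \cite{MSK23} to general local shapes and to errors that depend on the covariate. Han and Kato \cite{HK22} proved Berry--Esseen bounds for the classical limits under sub-exponential errors. Up to logarithmic factors, their bounds equal those of a local average with oracle bandwidth; in the canonical case the order is $n^{-1/3}$.

This paper treats several covariates. We observe
\begin{align}\label{model}
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,
\end{align}
where $f_0$ belongs to the class $\mathcal F_d$ of functions on $[0,1]^d$ that are nondecreasing in each coordinate. The max-min block estimator of \cite{FLN20,DZ20} is
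\begin{align}\label{estimator}
\hat f_n(x_0)\equiv\max_{u\le x_0}\ \min_{\substack{v\ge x_0\\ [u,v]\cap\{X_i\}\neq\emptyset}}\ \frac{\sum_{i}Y_i\mathbf 1_{[u,v]}(X_i)}{\sum_i\mathbf 1_{[u,v]}(X_i)}.
\end{align}
Han and Zhang \cite[Theorem 1]{HZ20} proved that
\begin{align}\label{HZ}
\omega_n^{-1}\big(\hat f_n(x_0)-f_0(x_0)\big)\rightsquigarrow\mathbb C .
\end{align}
The rate $\omega_n$ is determined by the design and by the orders $\alpha_k$ of the first non-zero partial derivatives at $x_0$. The limit $\mathbb C$ is a sup-inf of block averages of a white noise with drift. Deng, Han and Zhang \cite{DHZ21} obtained a pivotal version of \eqref{HZ}. Neither result bounds the error of the approximation, and we know of no such bound for $d\ge2$.

Our main result, Theorem \ref{thm:main}, is a Berry--Esseen bound for \eqref{HZ}. If the local expansion of $f_0$ has relative error $\omega_n^\gamma$ on the scale of the oracle block, with $\gamma\le1$, then under random design the Kolmogorov distance is at most $\omega_n^\gamma$ times a power of $\log n$. In the canonical case this is $n^{-1/(d+2)}$, the inverse square root of the number of observations in the oracle block. Theorem \ref{thm:lower} gives a lower bound of order $\omega_n^\gamma$.

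The proof passes through Theorem \ref{thm:uniform}, a Gaussian approximation valid for every bounded $f_0\in\mathcal F_d$. Together the two upper bounds also give limit laws in three cases that \cite{HZ20,DHZ21} leave untreated.
\begin{enumerate}
\item \emph{Lattices on a phase transition boundary.} The limit is then discrete in some directions and continuous in others. For least squares in additive monotone models, a random walk limit at the critical resolution was recently found by Ren \cite{Ren26}.
\item \emph{Errors that depend on the covariates.} This question is raised in \cite[Remark 1]{DHZ21}.
\item \emph{Flat regions of arbitrary shape,} under random design. This question is raised in \cite[Remark 2]{HZ20}; see \cite{CD99} for the univariate density problem.
\end{enumerate}

As in \cite{HK22}, we combine a Gaussian coupling with anti-concentration. In one dimension the second step concerns the supremum of a Brownian motion with drift. For $d\ge2$ the maximum and the minimum in \eqref{estimator} do not separate. Moreover a block may be long and thin, so that its variance is small while its diameter is large. We handle this by sorting the lower corners $u$ according to the mass of $[u,x_0]$. A small mass makes anti-concentration worse, but it also makes $u$ unlikely to be competitive. The two effects cancel up to logarithms.

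Section \ref{sec:results} states the upper bounds and Section \ref{sec:lower} the lower bound. Section \ref{sec:outline} explains the method, and Section \ref{sec:discussion} lists what is left open. Sections \ref{sec:proofmain}--\ref{sec:aux} contain the proofs.

\subsection{Notation}

Inequalities between vectors hold coordinatewise, and $u<v$ means $u_k<v_k$ for all $k$. A \emph{box} is a product of intervals of any type. A \emph{block} is a box $[u,v]$ with $u\le x_0\le v$. We write $\mu[u,v]$ for $\mu([u,v])$, and $e_k$ for the $k$-th unit vector. We set $\min\emptyset=\infty$ and $1/\infty=0$. A white noise $W$ with intensity $\nu$ is the centered Gaussian process with $\E W(A)W(B)=\nu(A\cap B)$. We use versions that are continuous in the corners of a box along the non-atomic directions. The operator norm of a matrix is $\|\cdot\|$. Throughout,
\[
L\equiv\log n ,
\]
and $c,C$ are positive constants that do not depend on $n$ and may change between occurrences.

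\section{Berry--Esseen bounds}\label{sec:results}

\subsection{Assumptions}

Fix $x_0\in(0,1)^d$ and $K\ge1$.

\begin{assumption}\label{ass:model}
We have $f_0\in\mathcal F_d$ and $|f_0|\le K$. The pairs $(X_i,\xi_i)$ are independent, with
\[
\E(\xi_i|X_i)=0,\qquad \E(\xi_i^2|X_i)=\sigma^2(X_i),\qquad K^{-1}\le\sigma\le K,\qquad \E e^{|\xi_i|/K}\le2 .
\]
The design is one of the following.
\begin{itemize}
\item (\emph{Lattice design}) The set $\{X_i\}$ contains $x_0$ and is a product of $d$ subsets of $[0,1]$. The $k$-th has $n_k$ points at spacing $1/n_k$, so $n=\prod_kn_k$.
\item (\emph{Random design}) The $X_i$ are i.i.d.\ with law $P$ on $[0,1]^d$, whose density satisfies $K^{-1}\le\pi\le K$.
\end{itemize}
\end{assumption}

In both cases let $\mu(B)\equiv\sum_i\Prob(X_i\in B)$, and call it the \emph{mass} of $B$.

To describe $f_0$ near $x_0$, fix $0\le s\le d$, real numbers $\alpha_1,\dots,\alpha_s>0$, and $\gamma\in(0,1]$. Put $\alpha_k=\infty$ for $k>s$, and
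\[
\rho(z)\equiv\max_{k\le s}|z_k|^{\alpha_k},\qquad z^\circ\equiv(0,\dots,0,z_{s+1},\dots,z_d),
\]
with $\rho\equiv0$ if $s=0$. Let $g:\R^d\to\R$ be continuous and nondecreasing, depend only on $z_1,\dots,z_s$, and satisfy
\[
g\big((y^{1/\alpha_k}z_k)_k\big)=y\,g(z)\quad(y>0),\qquad g(-e_k)<0<g(e_k)\quad(k\le s).
\]

\begin{assumption}\label{ass:smooth}
Whenever $x_0+z\in[0,1]^d$,
\[
|f_0(x_0+z)-f_0(x_0)-g(z)|\le K\rho(z)^{1+\gamma}.
\]
In the random design, also
\[
|\pi(x_0+z)-\pi(x_0+z^\circ)|+|\sigma(x_0+z)-\sigma(x_0+z^\circ)|\le K\rho(z)^\gamma .
\]
In the lattice design, $\sigma$ is constant, $n_k=n^{\beta_k}$ for fixed $\beta_k>0$, and we put $\pi\equiv1$.
\end{assumption}

In the setting of \cite{HZ20} the finite $\alpha_k$ are odd integers, and $g$ is the sum of the Taylor terms with multi-index $j$ satisfying $\sum_kj_k/\alpha_k=1$, mixed terms included. Assumption \ref{ass:smooth} attaches a rate to their remainder $o(\rho(z))$.

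\subsection{Rate of convergence to the limit distribution}

In the random design, let $\omega_n\equiv n^{-1/(2+\sum_k\alpha_k^{-1})}$ and call every direction \emph{dense}. In the lattice design, let $\omega_n$ be the solution of
\begin{align}\label{omega}
\omega_n^{-2}=\prod_{k=1}^d(m_k\vee1),\qquad m_k\equiv n_k\omega_n^{1/\alpha_k}.
\end{align}
Thus $m_k$ counts the lattice steps per oracle bandwidth in direction $k$. It is a fixed power of $n$, and we call $k$ \emph{dense}, \emph{critical} or \emph{sparse} according as $m_k\to\infty$, $m_k=1$ or $m_k\to0$.

These are the rates of \cite{HZ20}. Their limit theorem assumes that a certain index $\kappa_*$ is unique, which amounts to the absence of critical directions.

Attach a set and a measure to each direction as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|}
\hline
direction $k$ & set & measure\\ \hline\hline
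dense, $k\le s$ & $\R$ & Lebesgue\\ \hline
$k>s$ (always dense) & $[-(x_0)_k,1-(x_0)_k]$ & Lebesgue\\ \hline
critical & $\R$ & counting measure on $\mathbb Z$\\ \hline
sparse & $\{0\}$ & unit mass\\ \hline
\end{tabular}
\end{center}
Let $Q'$ be the product of the sets. Let $\mu_\infty$ have density $\pi(x_0+z^\circ)$ with respect to the product of the measures, and let $W_\infty$ be a white noise with intensity $\mu_\infty$. With $u,v$ ranging over $Q'$, define
\[
\mathbb C\equiv\sup_{\substack{u\le0\\ \mu_\infty[u,0]>0}}\ \inf_{v\ge0}\ \frac{\int_{[u,v]}g\dd\mu_\infty+\int_{[u,v]}\sigma(x_0+z^\circ)\,W_\infty(\mathrm dz)}{\mu_\infty[u,v]} .
\]
Finally, let
\[
\Delta_n\equiv\begin{cases}\omega_n^\gamma&\text{(random design)},\\[2pt] \omega_n^\gamma+\sum_{k\text{ dense}}m_k^{-1/2}+\sum_{k\text{ sparse}}m_k^{\alpha_k}&\text{(lattice design)}.\end{cases}
\]
In every case $\Delta_n$ decays as a power of $n$.

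\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:model} and \ref{ass:smooth}, $\mathbb C$ is almost surely finite, and for $n\ge3$,
\[
\sup_{t\in\R}\Big|\Prob\Big(\omega_n^{-1}\big(\hat f_n(x_0)-f_0(x_0)\big)\le t\Big)-\Prob(\mathbb C\le t)\Big|\le C\,\Delta_n(\log n)^{c}.
\]
The exponent $c$ depends only on $d$ and $\{\alpha_k\}$. The constant $C$ depends only on these and on $K,\gamma,g,x_0,\{\beta_k\}$.
\end{theorem}
\begin{proof}See Section \ref{sec:proofmain}.\end{proof}

For the canonical case, let $W$ be a white noise with Lebesgue intensity on $\R^d$, and recall the generalized Chernoff variable of \cite{HZ20},
\[
\mathbb D\equiv\sup_{u<0}\inf_{v>0}\bigg[\frac{W[u,v]}{\prod_k(v_k-u_k)}+\sum_{k=1}^d(u_k+v_k)\bigg].
\]

\begin{corollary}\label{cor:canonical}
Suppose Assumption \ref{ass:model} holds and $f_0$ is $C^2$ near $x_0$ with $\partial_kf_0(x_0)>0$ for all $k$. Suppose the design is random, with $\pi$ and $\sigma$ Lipschitz near $x_0$. Put $A^{d+2}\equiv\sigma^2(x_0)\pi(x_0)^{-1}\prod_k(\partial_kf_0(x_0)/2)$. Then
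\[
\sup_{t\in\R}\Big|\Prob\Big(n^{\frac1{d+2}}\big(\hat f_n(x_0)-f_0(x_0)\big)\le t\Big)-\Prob(A\,\mathbb D\le t)\Big|\le C\,n^{-\frac1{d+2}}(\log n)^c .
\]
On the balanced lattice, with constant $\sigma$ and $\pi\equiv1$, the bound is $Cn^{-\frac1{d(d+2)}}(\log n)^c$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $s=d$, $\alpha_k=\gamma=1$ and $g(z)=\sum_k\partial_kf_0(x_0)z_k$. Rescaling the $k$-th axis by $2A/\partial_kf_0(x_0)$ shows that $\mathbb C$ has the law of $A\,\mathbb D$. On the balanced lattice $m_k=n^{2/(d(d+2))}$.
\end{proof}

For $d=1$ both bounds reduce to the order $n^{-1/3}$ of \cite{HK22}.

\subsection{Gaussian approximation without smoothness}

For an arbitrary $f_0\in\mathcal F_d$, the bias-variance trade-off at $x_0$ is measured by
\[
\omega_n^*\equiv\inf_{a\le x_0\le b}\Big\{f_0(b)-f_0(a)+\mu[a,x_0]^{-1/2}+\mu[x_0,b]^{-1/2}\Big\}.
\]
Put $\sigma_t^2\equiv\sigma^2$ in the lattice design and $\sigma_t^2\equiv\sigma^2+(f_0-t)^2$ in the random design. With $W$ a white noise of intensity $\mu$, let
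\[
Z_t(B)\equiv\int_B(f_0-t)\dd\mu+\int_B\sigma_t\dd W,\qquad
\Phi_n(t)\equiv\Prob\Big(\sup_{u\le x_0}\inf_{v\ge x_0}Z_t[u,v]\le0\Big).
\]
On a lattice, $\Phi_n$ is exactly the distribution function of $\hat f_n(x_0)$ under normal errors with the same variances. In the random design the term $(f_0-t)^2$ accounts for the randomness of the covariates.

\begin{theorem}\label{thm:uniform}
Under Assumption \ref{ass:model}, for $n\ge3$,
\[
\sup_{t\in\R}\big|\Prob\big(\hat f_n(x_0)\le t\big)-\Phi_n(t)\big|\le C\,\omega_n^*(\log n)^{8d+7},
\]
where $C$ depends only on $d$ and $K$.
\end{theorem}
\begin{proof}See Section \ref{sec:proofmain}.\end{proof}

Here $f_0$ and $x_0$ may vary with $n$, and $f_0$ may be discontinuous. On the balanced lattice of Corollary \ref{cor:canonical}, the theorem shows that the shape of the error distribution affects the law of $\hat f_n(x_0)$ by at most $n^{-1/(d+2)}$, up to logarithms. The larger term in that corollary comes from replacing the lattice by a continuum.

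\begin{corollary}\label{cor:flat}
Suppose Assumption \ref{ass:model} holds with a random design, and $f_0$ is constant near $x_0$. With all points in $[0,1]^d$, let
\begin{align*}
U&\equiv\{u<x_0:\ f_0(x)\ge f_0(x_0)\text{ for all }x>u\},\\
V&\equiv\{v\ge x_0:\ f_0(x)\le f_0(x_0)\text{ for all }x<v\}.
\end{align*}
If $W_P$ is a white noise with intensity $P$, then
\[
\sqrt n\big(\hat f_n(x_0)-f_0(x_0)\big)\rightsquigarrow\sup_{u\in U}\inf_{v\in V}\frac{\int_{[u,v]}\sigma\dd W_P}{P[u,v]} .
\]
\end{corollary}
\begin{proof}See Section \ref{sec:remaining}.\end{proof}

No regularity of the boundary of the flat region is needed.

\section{Lower bound}\label{sec:lower}

Under random design, Theorem \ref{thm:main} is sharp up to its logarithmic factor. This is so even for normal errors and uniform covariates.

\begin{theorem}\label{thm:lower}
Let $s\ge1$, let the $X_i$ be uniform on $[0,1]^d$, and let the $\xi_i$ be standard normal and independent of them. For $j=0,1$ put
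\[
f^{(j)}(x_0+z)\equiv\sum_{k\le s}\Big(\operatorname{sgn}(z_k)|z_k|^{\alpha_k}+\frac j2|z_k|^{\alpha_k(1+\gamma)}\Big).
\]
Both functions satisfy Assumptions \ref{ass:model} and \ref{ass:smooth} with the same limit $\mathbb C$. For some $c>0$ and all large $n$,
\[
\max_{j=0,1}\ \sup_{t\in\R}\Big|\Prob_{f^{(j)}}\Big(\omega_n^{-1}\big(\hat f_n(x_0)-f^{(j)}(x_0)\big)\le t\Big)-\Prob(\mathbb C\le t)\Big|\ge c\,\omega_n^\gamma .
\]
\end{theorem}
\begin{proof}See Section \ref{sec:prooflower}.\end{proof}

For $s=d$ and $\alpha_k=\gamma=1$, the two functions are a linear and a quadratic polynomial, and the lower bound is $cn^{-1/(d+2)}$.

\section{Outline of the proofs}\label{sec:outline}

From now on we translate so that $x_0=0$ and $f_0(0)=0$; this at most doubles $K$. We may also assume that $n$ is large. Let
\[
S_t(B)\equiv\sum_i(Y_i-t)\mathbf 1_B(X_i),\qquad M(F)\equiv\sup_{u\le0}\inf_{v\ge0}F[u,v].
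\]
Since $S_t$ vanishes on blocks without design points,
\begin{align}\label{switch}
\{M(S_t)<0\}\subset\{\hat f_n(0)\le t\}\subset\{M(S_t)\le0\}.
\end{align}
This plays the role of the switching relation of \cite{Gro85}; compare \cite{HK22,Ren26}. Only the sign of $M(S_t)$ matters, and each $t$ can be treated separately.

\subsection{Coupling}

\begin{proposition}\label{prop:coupling}
Suppose Assumption \ref{ass:model} holds and $|t|\le1$. One can construct $S_t$, $Z_t$ and a random variable $\vartheta$ on one space so that, with probability at least $1-C/n$,
\[
\vartheta\ge1/2\qquad\text{and}\qquad\sup_{\text{boxes }B}|S_t(B)-\vartheta Z_t(B)|\le CL^{d+7/2}.
\]
Here $C$ depends only on $d$ and $K$.
\end{proposition}

We use this only as a tool, and claim no novelty for it. The proof is included for completeness. It follows the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ20}, with matrix square roots compared in operator norm, and uses the standard dyadic decomposition of a box.

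\subsection{Anti-concentration}

It remains to show that $M(Z_t)$ is rarely close to zero. We work in a framework that covers both designs and the limit model.

Let $Q\subset[-1,1]^d$ be a closed box containing $0$, and let $n_1,\dots,n_d\ge1$ have product $n$. Let $\lambda=\bigotimes_k\lambda_k$, where each $\lambda_k$ is a measure on the $k$-th side of $Q$ of one of two kinds:
\begin{itemize}
\item $n_k$ times Lebesgue measure;
\item counting measure on a set of consecutive points of $n_k^{-1}\mathbb Z$ containing $0$.
\end{itemize}
For the random design we take the first kind with $n_k=n^{1/d}$.

\begin{proposition}\label{prop:anti}
Let $\mu$ and $\nu$ be measures lying between $\lambda/C_0$ and $C_0\lambda$. Let $Z(B)=\int_B\varphi\dd\mu+W(B)$, where $\varphi$ is bounded and measurable and $W$ is a white noise with intensity $\nu$. Suppose that for some $\omega>0$ and some $b\ge0$ in $Q$,
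\begin{align}\label{onesided}
\mu[0,b]\ge\omega^{-2},\qquad\varphi(x)\le\omega\quad\text{for }x\le b .
\end{align}
Let $U\subset\{u\in Q:u\le0\}$ and $[0,b]\subset V\subset\{v\in Q:v\ge0\}$. The following hold for all $m,\delta\ge1$, with $C$ depending only on $d$ and $C_0$.
\begin{enumerate}
\item With probability at least $1-CL^{6d+1/2}\sqrt m\,\omega$, every $u\le0$ with $\mu[u,0]\le m$ admits a $v\in[0,b]$ such that
\[
Z[u,v]<-2L^{-1}\sqrt{\mu[u,v]\vee m}.
\]
\item Let $w(u,v)\equiv(\mu[u,v]/\mu[u,0])^{1/2}$. If $\mu[u,0]\ge L^2\delta^2$ on $U$, then
\[
\Prob\Big(\Big|\sup_{u\in U}\inf_{v\in V}\frac{Z[u,v]}{w(u,v)}\Big|\le\delta\Big)\le CL^{7d+2}\delta\omega .
\]
\item For arbitrary $U$, $\ \Prob\big(|\sup_{u\in U}\inf_{v\in V}Z[u,v]|\le\delta\big)\le CL^{7d+2}\delta\omega$.
\end{enumerate}
\end{proposition}

Ignoring logarithms, the mechanism is the following. For a corner $u$ with $\mu[u,0]\approx m$ to be competitive, a Brownian motion must stay nearly positive from time $m$ to time $\omega^{-2}$. This has probability about $\sqrt m\,\omega$, and polylogarithmically many corners represent all the others. Next, a shift of the noise in the direction $\prod_k|x_k|^{-1/2}$ raises every block by one standard deviation at only logarithmic cost. So, given that some such corner is competitive, the best of them has value in $[-\delta,\delta]$ with probability about $\delta/\sqrt m$. The product is $\delta\omega$ for every $m$.

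Theorem \ref{thm:uniform} follows from \eqref{switch}, Proposition \ref{prop:coupling} and part (3). For Theorem \ref{thm:main} we couple $Z_t$ with the limit process. The two are close only on blocks whose sign is not already decided by the drift, but this is enough. The weight in part (2) absorbs the lattice discretization error.

\section{Discussion and final remarks}\label{sec:discussion}

Our assumptions are stronger than those of \cite{HZ20} in two respects. We need a rate for the remainders in Assumption \ref{ass:smooth}, and Theorem \ref{thm:lower} shows that the remainder of $f_0$ does enter the answer. We also assume sub-exponential errors, as in \cite{HK22}, whereas \eqref{HZ} needs only a finite variance.

We have not optimized the powers of $\log n$, and we do not know whether they can be removed. We also do not know whether the lattice terms in $\Delta_n$ are sharp. The term $m_k^{-1/2}$ is the natural error made by optimizing a Brownian path over a grid, but the errors of the maximum and of the minimum might cancel to first order. Finally, our bounds concern the estimator itself. They do not cover the self-normalized statistic of \cite{DHZ21}.

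\section{Proofs of Theorems \ref{thm:main} and \ref{thm:uniform}}\label{sec:proofmain}

\subsection{Proof of Theorem \ref{thm:uniform}}

Let $\omega=2\omega_n^*$, so that $\omega\ge n^{-1/2}$. We may assume $\omega L\le1$. Choose $a\le0\le b$ with $f_0(b)-f_0(a)\le\omega$ and $\mu[a,0]\wedge\mu[0,b]\ge\omega^{-2}$.

Let $|t|\le\omega L$. On the event of Proposition \ref{prop:coupling} we have $|M(S_t)-\vartheta M(Z_t)|\le CL^{d+7/2}$. By \eqref{switch},
\[
|\Prob(\hat f_n(0)\le t)-\Phi_n(t)|\le\Prob\big(|M(Z_t)|\le2CL^{d+7/2}\big)+C/n .
\]
Condition \eqref{onesided} holds for $\varphi=f_0-t$ with $2\omega L$ in place of $\omega$. So Proposition \ref{prop:anti}(3) bounds the right side by $C\omega L^{8d+7}$.

Now let $t\ge\omega L$. By Lemma \ref{lem:modulus}, with probability at least $1-n^{-2}$, every $u\le0$ satisfies
\[
Z_t[u,b]/\mu[u,b]\le\omega-t+C(1+t)\omega\sqrt L\le-t/2 .
\]
Hence $\Phi_n(t)\ge1-n^{-2}$. In the same way, the corner $u=a$ shows that $\Phi_n(t)\le n^{-2}$ for $t\le-\omega L$. As $\Prob(\hat f_n(0)\le t)$ is monotone in $t$, the bounds at $t=\pm\omega L$ extend to all $|t|>\omega L$.\qed

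\subsection{The two Gaussian models}

For the rest of the section both assumptions are in force, and $\omega=\omega_n$, $\Delta=\Delta_n$. Fix $|t|\le\omega L$ and write $Z=Z_t$.

Let $Q$ be the translated cube, with each sparse side replaced by the lattice points on it. This replacement does not change $M(Z)$.

Let $\mu'$ be $\omega^{-2}$ times the image of $\mu_\infty$ under $z\mapsto(\omega^{1/\alpha_k}z_k)_k$, a map that preserves $Q'$. In the random design $\mu'(\mathrm dx)=n\pi(x^\circ)\dd x$. In the lattice design, by \eqref{omega}, $\mu'$ is a product measure. Its $k$-th factor is $n_k$ times Lebesgue measure, counting measure on $n_k^{-1}\mathbb Z$, or the unit mass at $0$, according as $k$ is dense, critical or sparse. With $W'$ a white noise of intensity $\mu'$, put
\[
Z'(B)\equiv\int_B(g-t)\dd\mu'+\int_B\sigma(x^\circ)\,W'(\mathrm dx),\qquad
T'\equiv t+\sup_{\substack{u\le 0\\ \mu'[u,0]>0}}\inf_{v\ge0}\frac{Z'[u,v]}{\mu'[u,v]} .
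\]
By scaling, $T'$ has the law of $\omega\,\mathbb C$.

Define $a\le0\le b$ as follows. The side $[a_k,b_k]$ is $[-\omega^{1/\alpha_k},\omega^{1/\alpha_k}]$ for non-sparse $k\le s$, is $\{0\}$ for sparse $k$, and is the whole side of $Q$ for $k>s$. Then $\rho(a),\rho(b)\le\omega$, and the blocks $[a,0]$ and $[0,b]$ have mass of order $\omega^{-2}$ under both $\mu$ and $\mu'$. By homogeneity $|g|\le C\rho$, and therefore $|f_0|\le C\rho$ on $Q$. In particular $\omega_n^*\le C\omega\le C\Delta$.

By Theorem \ref{thm:uniform} and the monotonicity of distribution functions, Theorem \ref{thm:main} follows once we prove
\begin{align}
\Prob(|T'|\ge\omega L)&\le Cn^{-2},\label{goal1}\\
|\Prob(M(Z)\le0)-\Prob(T'\le t)|&\le C\Delta L^c.\label{goal2}
\end{align}

\subsection{Control of the drift}

\begin{lemma}\label{lem:drift}
Every block $[u,v]$ of positive mass with corners in $Q$ satisfies
\[
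c\rho(v)-C(\rho(u)+\omega)\le\frac1{\mu[u,v]}\int_{[u,v]}f_0\dd\mu\le C(\rho(v)+\omega)-c\rho(u).
\]
The same holds with $(g,\mu',Q')$ in place of $(f_0,\mu,Q)$.
\end{lemma}

\begin{proof}
We prove the lower bound; the upper bound is symmetric. On the block, $f_0\ge f_0(u)\ge-C\rho(u)$. This suffices if $\rho(v)\le C_1(\rho(u)+\omega)$, where $C_1\ge1$ is fixed below.

Otherwise choose $k\le s$ with $\rho(v)=v_k^{\alpha_k}$. Then $|u_k|\le v_k$. In the lattice design also $v_k\ge1/n_k$: for non-sparse $k$ because $\rho(v)\ge\omega$, and for sparse $k$ by the definition of $Q$. Hence $\{x_k\ge v_k/2\}$ carries at least a fixed fraction of the mass of the block.

Fix $\epsilon\in(0,1)$ with $\epsilon^{1/\alpha_k}\le1/2$ and $K\epsilon^\gamma\le g(e_k)/4$. Let $z$ be $u$ with its $k$-th coordinate replaced by $(\epsilon\rho(v))^{1/\alpha_k}$. If $C_1$ is large, then $\rho(z)=\epsilon\rho(v)$. Homogeneity and the continuity of $g$ at $e_k$ then give $g(z)\ge\epsilon\rho(v)g(e_k)/2$. Since $\rho\le1$ on $Q$, Assumption \ref{ass:smooth} gives $f_0(z)\ge\epsilon\rho(v)g(e_k)/4$. Every point of the block with $x_k\ge v_k/2$ dominates $z$, which proves the bound. For $g$ the argument is the same, without the remainder.
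\end{proof}

Apply Lemma \ref{lem:modulus} with $R=1,2,4,\dots$. Outside an event of probability $Cn^{-2}$, in either model, the noise on each block $[u,v]$ of mass $y\ge1$ is at most $C(1+\rho(u)+\rho(v))\sqrt{Ly}$ in absolute value. Combined with Lemma \ref{lem:drift}, this shows that all blocks $B=[u,v]$ with $\mu(B)\ge L^{3/2}$ satisfy
\begin{equation}\label{average}
\begin{aligned}
t+Z(B)/\mu(B)&\ge c\rho(v)-C\big(\rho(u)+\omega+\sqrt{L/\mu(B)}\big),\\
t+Z(B)/\mu(B)&\le-c\rho(u)+C\big(\rho(v)+\omega+\sqrt{L/\mu(B)}\big),
\end{aligned}
\end{equation}
and likewise for $(Z',\mu')$. Taking $u=a$ in the first line and $v=b$ in the second gives $|T'|\le C\omega\sqrt L$. This proves \eqref{goal1}, and hence also that $\mathbb C$ is finite.

\subsection{Coupling the two models}

Let $\rho_0$ be a small constant times the minimum of $1$ and the numbers $n_k^{-\alpha_k}$ for sparse $k$. Then
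\[
Q_0\equiv Q\cap\{\rho\le\rho_0\}=Q'\cap\{\rho\le\rho_0\}
\]
is a closed box whose sparse sides are $\{0\}$. Since $\omega n_k^{\alpha_k}=m_k^{\alpha_k}$, we have $\omega/\rho_0\le C\Delta$. In particular $\rho_0\ge\omega L^3$. On $Q_0$, both $Z$ and $Z'$ satisfy the hypotheses of Proposition \ref{prop:anti}, with $2\omega L$ in place of $\omega$.

For a block $B=[u,v]\subset Q_0$ let $r(B)\equiv\rho(u)\vee\rho(v)\vee\omega L$. Let $\ell(B)\equiv\infty$ in the random design, and
\[
\ell(B)\equiv\min_{k\text{ dense}}\{1+n_k(v_k-u_k)\}
\]
in the lattice design. In the latter case $\mu(B)$ is of the order of $\prod_k\{1+n_k(v_k-u_k)\}$. Hence, in both designs,
\begin{align}\label{masses}
\mu'(B)\le C\mu(B),\qquad\text{and}\qquad\mu'(B)\ge c\mu(B)\ \text{ if }\ell(B)\ge2 .
\end{align}
Write $x\lessapprox y$ if $x\le CL^cy$ with $c$ depending only on $d$ and $\{\alpha_k\}$. If $r(B)\le\omega L^3$, then $v_k-u_k\le2(\omega L^3)^{1/\alpha_k}$ for each $k$. The definitions of $\omega$ and $\Delta$ therefore give
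\begin{align}\label{local}
\mu(B)\lessapprox\omega^{-2},\qquad\mu(B)/\ell(B)\lessapprox\Delta^2\omega^{-2}\qquad\text{if }r(B)\le\omega L^3 .
\end{align}

\begin{lemma}\label{lem:compare}
The processes $Z$ and $Z'$ can be coupled so that, with probability at least $1-Cn^{-2}$, all blocks $B\subset Q_0$ satisfy
\[
|Z(B)-Z'(B)|\le C\big(r(B)^\gamma+\ell(B)^{-1/2}\big)\big(r(B)\mu(B)+\sqrt{L\mu(B)}\big)+1 .
\]
\end{lemma}

\begin{proof}
Write $r=r(B)\le1$. On $B$ we have $|f_0-g|\le Kr^{1+\gamma}$ and $|f_0-t|+|g-t|\le Cr$.

In the random design, drive both processes by the same white noise with Lebesgue intensity. By Assumption \ref{ass:smooth} the means differ by at most $Cr^{1+\gamma}\mu(B)$. The difference of the noise terms is a white noise with intensity
\[
n\big(\sqrt{\pi(x)}\,\sigma_t(x)-\sqrt{\pi(x^\circ)}\,\sigma(x^\circ)\big)^2\dd x .
\]
Since $|\sigma_t-\sigma|\le|f_0-t|$, this intensity gives $B$ measure at most $Cr^{2\gamma}\mu(B)$. Now apply Lemma \ref{lem:modulus}.

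In the lattice design, replacing $f_0$ by $g$ changes the mean by at most $Kr^{1+\gamma}\mu(B)$. For a monotone function $\varphi$ on an interval, its sum over the lattice points differs from $n_k\int\varphi$ by at most $C\sup|\varphi|$. Using this in one dense direction at a time gives
\[
\Big|\int_B(g-t)\dd(\mu-\mu')\Big|\le Cr\mu(B)/\ell(B).
\]
For the noise, surround each lattice point $x\in Q_0$ by the half-open cell centered at $x$ that has width $1/n_k$ in the dense directions and is a single point in the others. Extend $\mu'$ and $W'$ slightly beyond $Q'$ if needed. The cells are disjoint and have unit $\mu'$-measure, so we may let $W(\{x\})$ be the value of $W'$ on the cell of $x$. At the other lattice points we use independent variables.

The cells of the lattice points in $B$ form a box. Its symmetric difference with $B$ consists of at most $4d$ boxes, of total $\mu'$-measure at most $C\mu(B)/\ell(B)$. Lemma \ref{lem:modulus} completes the proof.
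\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:main}}

We work on the events of \eqref{average} and Lemma \ref{lem:compare}. Say that a corner $u\le0$ \emph{loses} for $Z$ if $Z[u,v]<0$ for some $v\ge0$. Say that it \emph{wins} if $\mu[u,0]>0$ and $\inf_{v\ge0}Z[u,v]/\mu[u,v]>0$. Use the same terms for $(Z',\mu')$.

If all corners lose in both models, then $M(Z)\le0$ and $T'\le t$. If some corner wins in both, then $M(Z)>0$ and $T'>t$. So \eqref{goal2} follows if one of these alternatives holds outside an event of probability $C\Delta L^c$. Put
\[
\delta\equiv L^q\Delta/\omega,
\]
where $q\ge1$ will be chosen in terms of $d$ and $\{\alpha_k\}$. Note that $\Delta/\omega\ge1$ and $\rho_0\delta\ge1$. The exponents hidden in $\lessapprox$ below do not depend on $q$.

\smallskip
\noindent\textbf{(Step 1: distant corners).} If $\rho(u)>\omega L^2$, the second line of \eqref{average} with $v=b$ shows that $u$ loses. This holds in either model. All remaining corners lie in $Q_0$ and are common to the two models.

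\smallskip
\noindent\textbf{(Step 2: corners of small mass).} Consider the corners $u\in Q_0$ with $\mu[u,0]<L^2\delta^2$. By \eqref{masses} they have $\mu'[u,0]\le CL^2\delta^2$. Apply Proposition \ref{prop:anti}(1) to each model. Outside an event of probability $C\Delta L^{q+6d+3}$, all these corners lose in both.

\smallskip
\noindent\textbf{(Step 3: blocks decided by the drift).} Let
\[
U\equiv\{u\in Q_0:u\le0,\ \rho(u)\le\omega L^2,\ \mu[u,0]\ge L^2\delta^2\},\qquad V\equiv\{v\in Q_0:v\ge0\}.
\]
For $q$ large, \eqref{local} forces $\ell([u,0])\ge2$ on $U$. By \eqref{masses}, the masses $\mu[u,v]$ and $\mu'[u,v]$ are then comparable on $U\times V$.

For $u\in U$, call a pair $(u,v)$ \emph{safe} if either $\rho(v)>\rho_0$, or
\[
v\in V,\qquad\rho(v)\ge\omega L^3,\qquad\rho(v)^2\mu[u,v]\ge L^2 .
\]
A safe pair has $\rho(v)\ge\omega L^3$. In each model that contains $v$, its block has mass at least $cL^2(1\vee\rho(v)^{-2})$; in the first case this uses $\rho_0\delta\ge1$. The first line of \eqref{average} therefore gives, in the respective models,
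\begin{align}\label{safe}
\frac{Z[u,v]}{\mu[u,v]}\ge c\,\omega L^3,\qquad\frac{Z'[u,v]}{\mu'[u,v]}\ge c\,\omega L^3\qquad\text{for safe pairs.}
\end{align}

\smallskip
\noindent\textbf{(Step 4: the other blocks).} Let $u\in U$, suppose $(u,v)$ is not safe, and put $B=[u,v]$. Then $v\in V$, and
\[
r(B)\sqrt{\mu(B)}\lessapprox1 .
\]
Indeed, this follows from \eqref{local} if $\rho(v)<\omega L^3$. Otherwise $r(B)=\rho(v)$, and it follows from the definition of a safe pair.

Since $r(B)\ge\omega$, $\gamma\le1$ and $\ell(B)\ge\ell([u,0])$, Lemma \ref{lem:compare} and \eqref{local} give
\[
|Z(B)-Z'(B)|\lessapprox\omega^{\gamma-1}+w(u,v)\sqrt{\frac{\mu[u,0]}{\ell([u,0])}}\lessapprox w(u,v)\frac\Delta\omega .
\]
Hence we can fix $q$ so large that
\begin{align}\label{unsafe}
|Z[u,v]-Z'[u,v]|\le\delta\,w(u,v)/2\qquad\text{for pairs that are not safe.}
\end{align}

\smallskip
\noindent\textbf{(Step 5: conclusion).} Let $M^w\equiv\sup_{U}\inf_VZ[u,v]/w(u,v)$. By Proposition \ref{prop:anti}(2), $|M^w|>\delta$ outside an event of probability $C\Delta L^{q+7d+3}$.

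If $M^w<-\delta$, each $u\in U$ has a $v\in V$ with $Z[u,v]<-\delta w(u,v)$. By \eqref{safe} this pair is not safe, so $Z'[u,v]<0$ by \eqref{unsafe}. With Steps 1 and 2, all corners lose in both models.

If $M^w>\delta$, some $u\in U$ has $Z[u,v]>\delta w(u,v)$ for all $v\in V$. On pairs that are not safe, both $Z$ and $Z'$ then exceed $\delta/2$, and the masses are at most $Cn$. Together with \eqref{safe}, this shows that $u$ wins in both models. This proves \eqref{goal2}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

The map $y\mapsto y+|y|^{1+\gamma}/2$ is nondecreasing on $[-1,1]$, so both functions are in $\mathcal F_d$. Both satisfy the assumptions with $g=f^{(0)}$ and a suitable $K$. Let $F_j$ be the distribution function of $\hat f_n(0)$ under $f^{(j)}$, and let $\omega=\omega_n$. By the triangle inequality, it suffices to find $t$ with $F_0(t)-F_1(t)\ge c\omega^\gamma$.

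Let $\epsilon\in(0,1)$, $h\equiv(\epsilon\omega)^{1+\gamma}/2$ and $\tilde f\equiv f^{(0)}-h\mathbf 1\{\rho\le\epsilon\omega\}$. Then $f^{(1)}\ge\tilde f+h$. The estimator is nondecreasing in each response, and it commutes with adding a constant to all responses. These facts do not require a monotone regression function. Hence
\[
F_1(t)\le\Prob_{\tilde f}(\hat f_n(0)\le t-h).
\]

Put $\bar\alpha\equiv\sum_{k\le s}\alpha_k^{-1}>0$, so that $n\omega^{\bar\alpha}=\omega^{-2}$. The Kullback--Leibler divergence between the laws of the sample under $\tilde f$ and $f^{(0)}$ is at most $\frac12nh^22^s(\epsilon\omega)^{\bar\alpha}$. By Pinsker's inequality,
\[
F_1(t)\le F_0(t-h)+2^{s/2}\epsilon^{\bar\alpha/2}\,h/\omega .
\]

By Theorem \ref{thm:main} there is $R\ge1$, not depending on $\epsilon$, with $F_0(R\omega)-F_0(-R\omega)\ge1/2$ for large $n$. Cover $(-R\omega,R\omega]$ by at most $3R\omega/h$ half-open intervals of length $h$. One of them, $(t-h,t]$, has $F_0(t)-F_0(t-h)\ge h/(6R\omega)$. Thus
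\[
F_0(t)-F_1(t)\ge\frac h\omega\Big(\frac1{6R}-2^{s/2}\epsilon^{\bar\alpha/2}\Big).
\]
For a small fixed $\epsilon$ the right side is at least $c\omega^\gamma$.\qed

\section{Remaining proofs}\label{sec:remaining}

\subsection{Proof of Proposition \ref{prop:anti}}

Each $\lambda_k$ has total mass at most $3n_k$. So all masses are at most $Cn$, and $\omega\ge cn^{-1/2}$. Events of probability $L^Cn^{-2}$ can therefore be ignored.

\begin{proof}[Proof of (1)]
Call $u$ \emph{bad} if $\mu[u,0]\le m$ and no $v\in[0,b]$ has the stated property.

\smallskip
\noindent\textbf{(Step 1: a net of corners).} Let $\theta=L^{-3}$, and consider the grid
\[
\{0\}\cup\{\theta(3n)^{-d}(1+\theta)^j:j\ge0\}.
\]
Given $u\le0$, define $u'\in[u,0]$ as follows. In a Lebesgue direction, round $n_k|u_k|$ down to the grid. In a counting direction, first move $u_k$ up to the nearest atom, then round $n_k|u_k|$ down to the grid, and then round up to an integer.

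There are at most $(CL^4)^d$ possible points $u'$. For every $v\ge0$, the set $[u,v]\setminus[u',v]$ is a disjoint union of $d$ boxes, and its $\lambda$-measure is at most $d\theta(\lambda[u,v]+1)$. So $\mu[u,v]\le C(\nu[u',v]\vee1)$. On the event of Lemma \ref{lem:modulus},
\[
|W[u,v]-W[u',v]|\le CL^{-1}\sqrt{\mu[u,v]\vee1}.
\]
By \eqref{onesided}, a bad $u$ then gives a net point $u'$ with $\mu[u',0]\le m$ and
\begin{align}\label{stay}
W[u',v]\ge-\psi(\nu[u',v]\vee m)\quad\text{for all }v\in[0,b],
\end{align}
where $\psi(\tau)\equiv C(\omega\tau+\sqrt\tau/L)$. It suffices to bound the probability of \eqref{stay}, for one fixed $u'$, by $CL^{2d+1/2}\sqrt m\,\omega$.

\smallskip
\noindent\textbf{(Step 2: reduction to Brownian motion).} Move $v$ from $0$ to $b$, raising the $k$-th coordinate during stage $k$. The blocks $[u',v]$ are nested. So, on an extended space, $W[u',v]=\BM(\nu[u',v])$ along this path, for a standard Brownian motion $\BM$.

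Let $\tau_0=\nu[u',0]$, and let $\tau_k$ be the value of $\nu[u',v]$ at the end of stage $k$. In a Lebesgue stage the values fill $[\tau_{k-1},\tau_k]$. In a counting stage their gaps are at most $C_0^2\tau_{k-1}$, because the block already contains one layer in that direction when the stage starts.

Put $T_0\equiv C_0^2m$ and $T_d\equiv(C_0^2\omega^2L)^{-1}$, so that $\tau_0\le T_0$ and $T_d\le\tau_d$. We may assume $T_0<T_d$, since otherwise the claim is trivial. For $0<k<d$ let $T_k\equiv(\tau_k\vee T_0)\wedge T_d$. Call $k\in\{1,\dots,d\}$ \emph{long} if $T_k\ge2L^3T_{k-1}$, and in that case put $I_k\equiv[L^3T_{k-1},T_k]$.

For long $k$ we have $\tau_{k-1}\le T_{k-1}$ and $T_k\le\tau_k$. So each $\tau\in I_k$ exceeds some value taken in stage $k$ by at most $C_0^2\tau/L^3$. Apply Lemma \ref{lem:modulus} to the increments of $\BM$ on $[0,Cn]$, and enlarge the constant in $\psi$. Outside an event of probability $n^{-2}$, \eqref{stay} implies that for all long $k$,
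\[
\BM\ge-\psi\ \text{ on }I_k,\qquad\BM(L^3T_{k-1})\le CL^2\sqrt{T_{k-1}} .
\]
Since $\psi(\tau)\le C\sqrt\tau$ for $\tau\le T_d$, it then implies the events
\[
E_k\equiv\Big\{(\BM+\psi)(\tau)-(\BM+\psi)(L^3T_{k-1})\ge-CL^2\sqrt{T_{k-1}}\ \text{ for all }\tau\in I_k\Big\}.
\]
These are independent, because the intervals $I_k$ are disjoint.

\smallskip
\noindent\textbf{(Step 3: removing the drift).} If $\psi$ were zero, the reflection principle would give
\[
\Prob(E_k)\le p_k\equiv CL^2\sqrt{T_{k-1}/T_k}.
\]
We remove $\psi$ by the Cameron--Martin formula and H\"older's inequality with exponent $L$, a known device for persistence probabilities (see \cite{AD13}). The energy of $\psi$ satisfies
\[
\mathcal E\equiv\int_1^{T_d}\psi'(\tau)^2\dd\tau\le C\omega^2T_d+CL^{-2}\log T_d\le C/L .
\]
As $p_k\ge cn^{-1/2}$, we obtain $\Prob(E_k)\le p_k^{1-1/L}e^{(L-1)\mathcal E/2}\le Cp_k$.

If $k$ is not long, then $p_k\ge1$. So the probability of \eqref{stay} is at most
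\[
n^{-2}+C\prod_{k=1}^dp_k\le CL^{2d}\sqrt{T_0/T_d}\le CL^{2d+1/2}\sqrt m\,\omega .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (2)]
Let $c_k=1$ in counting directions and $c_k=C_0^{-1}(3n)^{-d}$ in Lebesgue directions. Define
\[
h(x)\equiv C_1\prod_{k=1}^d(n_k|x_k|+c_k)^{-1/2}.
\]
If a block $B=[u,v]$ has $\mu(B)\ge1$, then $\lambda_k[u_k,v_k]\ge c_k$ for each $k$. Hence $n_k|x_k|+c_k\le2\lambda_k[u_k,v_k]$ for $\lambda$-almost every $x\in B$. For a suitable constant $C_1$ we get
\begin{align}\label{shift}
\int_Bh\dd\nu\ge\sqrt{\mu(B)},\qquad N^2\equiv\int h^2\dd\nu\le CL^d .
\end{align}
Let $\zeta\equiv N^{-1}\int h\dd W$, a standard normal variable. Write
\[
W(B)=\zeta N^{-1}\int_Bh\dd\nu+W^\perp(B),
\]
so that $W^\perp$ is independent of $\zeta$.

For $m=2^jL^2\delta^2$, $j\ge0$, let $U_m\equiv\{u\in U:m\le\mu[u,0]<2m\}$ and
\[
M_m\equiv\sup_{u\in U_m}\inf_{v\in V}\frac{Z[u,v]}{\sqrt{\mu[u,v]}},\qquad\epsilon_m\equiv\frac\delta{\sqrt m}\le\frac1L .
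\]
At most $CL$ of the sets $U_m$ are nonempty. The supremum in (2) equals the supremum over one of them, and $Z/w=\sqrt{\mu[u,0]}\cdot Z/\sqrt{\mu[u,v]}$. So the event in (2) implies $|M_m|\le\epsilon_m$ for some $m$.

Fix $m$ and condition on $W^\perp$. By \eqref{shift}, $M_m$ is a continuous increasing function of $\zeta$ with slope at least $1/N$. Thus there is $z$ such that
\[
\{M_m\ge-\epsilon_m\}=\{\zeta\ge z\},\qquad\{|M_m|\le\epsilon_m\}\subset\{z\le\zeta\le z+2N\epsilon_m\}.
\]
The standard normal density at $y$ is at most $(1+y_+)\Prob(\zeta\ge y)$, and $\Prob(\zeta>2\sqrt L)\le n^{-2}$. Integrating over $\zeta$, and then over $W^\perp$, gives
\[
\Prob(|M_m|\le\epsilon_m)\le2N\epsilon_m(1+2\sqrt L)\,\Prob(M_m\ge-\epsilon_m)+n^{-2}.
\]
By part (1), applied with $2m$, we have $\Prob(M_m\ge-\epsilon_m)\le CL^{6d+1/2}\sqrt m\,\omega$. The factors $\sqrt m$ cancel, which leaves $CL^{13d/2+1}\delta\omega$. Summing over $m$ proves (2).
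\end{proof}

\begin{proof}[Proof of (3)]
Apply (1) with $m=L^2\delta^2$. Outside its exceptional event, the corners with $\mu[u,0]\le m$ contribute at most $-2\delta$ to the supremum. So the event in (3) implies the same event with $U$ restricted to $\mu[u,0]>m$. Since $w\ge1$, this implies the event in (2) for the restricted set.
\end{proof}

\subsection{Proof of Proposition \ref{prop:coupling}}

Here we use the original coordinates on $[0,1]^d$. Let $J\equiv\lceil\log_2n\rceil+1$. Let $\chi(x)\in\{0,1\}^p$ list the indicators at $x$ of all products of dyadic intervals of levels $0,\dots,J$. Then $p\le(8n)^d$ and $|\chi(x)|^2=(J+1)^d$.

Call a box a \emph{grid box} if its sides are unions of intervals of level $J$. There are at most $(4n)^{2d}$ grid boxes, and each is a disjoint union of at most $(2J)^d$ dyadic boxes. So for a grid box $B$ we have $\mathbf 1_B=\langle y_B,\chi\rangle$ with $|y_B|\le CL^{d/2}$.

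Apply Lemma \ref{lem:vector} to the vectors $(Y_i-t)\chi(X_i)/(CL^{d/2})$, and take a union bound over grid boxes. This gives a Gaussian process $G$ on the grid boxes, with the mean and covariance of $S_t$, such that
\[
\max_B|S_t(B)-G(B)|\le CL^{d+7/2}
\]
with probability at least $1-1/n$.

In the lattice design $G$ has the law of $Z_t$, and each box contains the same design points as some grid box. The claim follows with $\vartheta=1$.

In the random design put $D(B)\equiv\int_B(f_0-t)\dd\mu$. The covariance of $G$ is
\[
\int_{B\cap B'}\sigma_t^2\dd\mu-D(B)D(B')/n .
\]
So, for an independent standard normal $\zeta$, the process $G+\zeta n^{-1/2}D$ has the law of $Z_t$ on grid boxes. Extend it to a copy of $Z_t$ on all boxes. With $\vartheta\equiv1-\zeta n^{-1/2}$,
\[
G-\vartheta Z_t=\zeta n^{-1/2}(Z_t-D).
\]
With probability at least $1-C/n$ we have $|\zeta|\le2\sqrt L$ and, by Lemma \ref{lem:modulus}, $\sup_B|Z_t(B)-D(B)|\le C\sqrt{nL}$. Then $\vartheta\in[1/2,2]$, and $|G-\vartheta Z_t|\le CL$ on grid boxes.

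Finally, an arbitrary box differs from a grid box by at most $2d$ boxes. Each of these lies in one of the $d2^J$ dyadic slabs of width $2^{-J}$, and each slab has mass at most $K$. With probability at least $1-C/n$, every slab contains at most $CL$ design points and $\max_i|Y_i|\le CL$. Passing to the grid box therefore changes $S_t$ by at most $CL^2$. By Lemma \ref{lem:modulus}, it changes $Z_t$ by at most $C\sqrt L$.\qed

\subsection{Proof of Corollary \ref{cor:flat}}

Choose $a<0<b$ with $f_0=0$ on $[a,b]$. Then $\omega_n^*\le Cn^{-1/2}$, $a\in U$ and $[0,b]\subset V$. The last two facts show that the stated limit $T$ is finite. Fix $t\in\R$. By Theorem \ref{thm:uniform}, it suffices to prove $\Phi_n(t/\sqrt n)\to\Prob(T\le t)$.

Let $\tilde W_P$ be an independent copy of $W_P$, and put
\[
D(B)\equiv\int_Bf_0\dd P,\qquad H_0(B)\equiv\int_B\sigma\dd W_P-tP(B),\qquad H(B)\equiv H_0(B)+\int_Bf_0\dd\tilde W_P .
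\]
All three are continuous in the corners of $B$. We have $\Phi_n(t/\sqrt n)=\Prob(M_n\le0)$, where
\[
M_n\equiv M\big(\sqrt nD+H-tn^{-1/2}\tilde W_P\big).
\]
The last term inside $M$ tends to zero uniformly, almost surely.

Define $\bar U$ like $U$, but with $u\le0$ in place of $u<0$. The sets $\bar U$ and $V$ are compact. For $(u,v)\in\bar U\times V$ the function $f_0$ vanishes in the interior of $[u,v]$, so $H=H_0$ on these blocks. Let
\[
M^-\equiv\sup_{u\in U}\min_{v\in V}H_0[u,v],\qquad M^+\equiv\max_{u\in\bar U}\min_{v\in V}H_0[u,v].
\]

Fix $u\in U$. Then $D[u,v]\ge0$ for all $v\ge 0$. If $v\notin V$, some $x<v$ has $f_0(x)>0$. The box $[x\vee u,v]$ has positive volume, so $D[u,v]>0$. By compactness in $v$, we get $\liminf M_n\ge M^-$.

Similarly, $D[u,v]\le0$ for all $u\le0$ and $v\in V$, while $D[u,b]<0$ for $u\notin\bar U$. As $M_n$ is bounded below, every limit point of its maximizers lies in $\bar U$. Restricting the minimum to $V$ gives $\limsup M_n\le M^+$.

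Now apply Proposition \ref{prop:anti} to $\sqrt nH_0$, with $\omega=(C+|t|)/\sqrt n$, and let $n\to\infty$. Part (3) shows that $M^-\ne0$ almost surely. Part (1) with $m=1$ shows that, almost surely, $\min_{v\in V}H_0[u,v]<0$ for every $u$ in the compact set $\bar U\setminus U$. Hence $M^-$ and $M^+$ have the same non-zero sign, and $\Prob(M_n\le0)\to\Prob(M^-<0)$. This limit equals $\Prob(T\le t)$, because $\{M^-<0\}\subset\{T\le t\}\subset\{M^-\le0\}$.\qed

\section{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}\label{lem:modulus}
Let $R\ge1$, and let $\lambda$ be as in Section \ref{sec:outline}, but on a box in $[-R,R]^d$. Let $W$ be a white noise with intensity $\nu\le C_0\lambda$. For large $n$, with probability at least $1-(nR)^{-2}$, every box $B$ satisfies
\[
|W(B)|\le C\sqrt{\nu(B)\log(nR)}+1/n ,
\]
where $C$ depends only on $d$ and $C_0$.
\end{lemma}

\begin{proof}
In the Lebesgue directions, round the end points of $B$ inwards to multiples of $(nR)^{-A}$. Up to null sets there are at most $(nR)^{CA}$ rounded boxes, and a union bound gives the first term for all of them.

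The rounding error is a Gaussian process with variance at most $CnR^d(nR)^{-A}$. Its $\epsilon$-covering numbers in the canonical metric are polynomial in $nR/\epsilon$. If $A$ is large, Dudley's entropy bound and Gaussian concentration \cite[Chapter 2]{GN16} bound its supremum by $1/n$ with the required probability.
\end{proof}

The next proof uses the matrix Bernstein inequality \cite[Theorem 1.4]{Tro12}. If $A_i$ are independent centered symmetric $p\times p$ matrices with $\|A_i\|\le R$ and $\|\sum_i\E A_i^2\|\le v$, then
\[
\Prob\Big(\Big\|\sum_iA_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).
\]

\begin{lemma}\label{lem:sqrt}
Let $\theta_1,\dots,\theta_n$ be independent random vectors in the unit ball of $\R^p$, $n\ge3$. Put $H=\sum_i\theta_i\theta_i^\top$ and $\bar H=\E H$. For $\Lambda\ge\log(np)$ and an absolute constant $C$,
\[
\Prob\big(\|H^{1/2}-\bar H^{1/2}\|>C\Lambda^{3/2}\big)\le e^{-\Lambda}.
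\]
\end{lemma}

\begin{proof}
For $z>0$ let $R_z=(\bar H+z)^{-1/2}$ and $E_z=R_z(H-\bar H)R_z$. Bernstein's inequality applies to $E_z$ with $R=v=1/z$.

Let $C_1$ be a large constant and $z_0=8C_1\Lambda$. By a union bound, with probability at least $1-e^{-\Lambda}$, we have $\|E_z\|\le\sqrt{C_1\Lambda/z}$ for all $z=2^jz_0$ in $[z_0,n^2z_0]$. The norm $\|E_z\|$ is nonincreasing in $z$, since $R_{z'}R_z^{-1}$ is a contraction for $z'\ge z$. So on this event
\[
\|E_z\|\le\sqrt{2C_1\Lambda/z}\le1/2\qquad\text{for all }z\in[z_0,n^2z_0].
\]

Now use the identity
\begin{align}\label{resolvent}
H^{1/2}-\bar H^{1/2}=\frac1\pi\int_0^\infty\big[(\bar H+z)^{-1}-(H+z)^{-1}\big]\sqrt z\dd z .
\end{align}
The bracket has norm at most $1/z$, and also at most $\|H-\bar H\|/z^2\le n/z^2$. It equals $R_z[I-(I+E_z)^{-1}]R_z$, so on $[z_0,n^2z_0]$ its norm is at most $2\|E_z\|/z$. Splitting the integral at $z_0$ and $n^2z_0$ bounds its norm by
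\[
2\sqrt{z_0}+2\sqrt{2C_1\Lambda}\,\log(n^2)+2/\sqrt{z_0}\le C\Lambda^{3/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:vector}
Let $A\ge1$ and $p\le n^A$. Let $\eta_1,\dots,\eta_n$ be independent random vectors in $\R^p$ with $\E e^{|\eta_i|}\le2$. For large $n$, the sum $S=\sum_i\eta_i$ can be coupled with a Gaussian vector $G$ of the same mean and covariance so that, for every unit vector $y$,
\[
\Prob\big(|\langle y,S-G\rangle|>CL^{7/2}\big)\le n^{-A},
\]
where $C$ depends only on $A$.
\end{lemma}

\begin{proof}
Let $\Lambda\equiv(2A+4)L$. In Steps 1 and 2 we assume that the $\eta_i$ are centered with $|\eta_i|\le1$.

\smallskip
\noindent\textbf{(Step 1: embedding).} We embed each $\eta=\eta_i$ by binary splitting, as in \cite{Dub68}. Take sets $A_1,A_2,\dots$ generating the Borel $\sigma$-field of $\R^p$. The martingale $\E[\eta\mid\mathbf 1_{A_1}(\eta),\dots,\mathbf 1_{A_j}(\eta)]$ converges to $\eta$. Given the past, each of its steps has at most two possible outcomes.

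Realize each step by running a unit-speed Brownian motion along the segment between the two outcomes, until it hits one of them. If the step does not move, choose the branch by an independent coin. Concatenating the steps gives a martingale $M_t=\int_0^t\theta_r\dd\BM_r$ that stays in the unit ball. Here $|\theta_t|=1$ up to a stopping time $\tau$, and $\theta_t=0$ afterwards. The terminal value $M_\infty$ has the law of $\eta$.

Since $|M_t|^2-t\wedge\tau$ is a martingale, the conditional expectation of $(\tau-t)_+$ given the past at time $t$ is at most $1$. Applying Markov's inequality repeatedly gives $\Prob(\tau>2j)\le2^{-j}$.

\smallskip
\noindent\textbf{(Step 2: the coupling).} Run these embeddings independently. Put
\[
S_t=\sum_iM^i_t,\qquad H_t=\sum_i\theta^i_t\theta_t^{i\top},\qquad\bar H_t=\E H_t .
\]
Let $\Pi_t$ be the projection onto the kernel of $H_t$, and let $\beta'$ be an independent Brownian motion in $\R^p$. With $\dagger$ denoting the pseudo-inverse, L\'evy's characterization shows that
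\[
\beta\equiv\int(H_t^{1/2})^\dagger\dd S_t+\int\Pi_t\dd\beta'_t
\]
is a Brownian motion. Moreover $S=S_\infty=\int_0^\infty H_t^{1/2}\dd\beta_t$. Following \cite{EMZ20}, set
\[
G\equiv\int_0^\infty\bar H_t^{1/2}\dd\beta_t .
\]
This vector is Gaussian with covariance $\int\bar H_t\dd t=\operatorname{Cov}(S)$. The variable $\langle y,S-G\rangle$ is the terminal value of a continuous martingale with quadratic variation at most
\[
\Xi\equiv\int_0^\infty\|H_t^{1/2}-\bar H_t^{1/2}\|^2\dd t .
\]

The integrand is always at most $n$. By Lemma \ref{lem:sqrt}, for each $t$ it exceeds $C\Lambda^3$ with probability at most $e^{-\Lambda}$. By Step 1 its expectation is at most $4n2^{-t/2}$. Splitting the integral at $t=4\Lambda$ gives $\Xi\le C\Lambda^4+\Xi'$ with $\E\Xi'\le Cn\Lambda e^{-\Lambda}$. Markov's inequality and the exponential inequality for continuous martingales now yield
\[
\Prob\big(|\langle y,S-G\rangle|>C\Lambda^{5/2}\big)\le Cn\Lambda e^{-\Lambda}.
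\]

\smallskip
\noindent\textbf{(Step 3: truncation).} In general let $\eta_i'=\eta_i\mathbf 1\{|\eta_i|\le\Lambda\}$ and $S'=\sum_i\eta_i'$. Then $\Prob(S\ne S')\le2ne^{-\Lambda}$. The means of $S$ and $S'$ differ in norm by at most $Cne^{-\Lambda/2}\le1$, and so do their covariances $\Sigma$ and $\Sigma'$. By \eqref{resolvent} and the first two bounds on its bracket, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le2$.

Apply Step 2 to the vectors $(\eta_i'-\E\eta_i')/(2\Lambda)$. This couples $S'$ with $\E S'+\Sigma'^{1/2}N$, where $N$ is standard normal in $\R^p$, with error $C\Lambda^{7/2}$ in each fixed direction. The vector $G=\E S+\Sigma^{1/2}N$ has the required property.
\end{proof}

\end{document}
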